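# Minimax rates and sampling schemes for nonlinear functionals of the density in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary, geometrically mixing processes in $\mathbb R^d$ with a marginal density $f$ of Hölder regularity $r_0$. Their bivariate densities are $O(u^{-\gamma_0})$ at small lags $u$ and approach $f\otimes f$ uniformly at a summable rate. The aim is to estimate $\int w\,\phi(f)$, for a smooth compactly supported weight $w$ and a smooth nonlinear $\phi$, from $n\ge T$ observations at non-random times in $[0,T]$. When the constant defining the class is large enough, we determine the minimax rate and the critical sampling step, with no logarithmic gap. In contrast with the independent case, the rate depends on the degree of $\phi$. The term of degree $k$ can slow estimation only if $\gamma_0>k/(k-1)$, and every degree $k\ge2$ is dominant for some $(r_0,\gamma_0)$. Finally, if $r_0$ lies in a known range and the increments have exact order $u^{\gamma_0/d}$, we reach the same rate up to a logarithmic factor with both coefficients unknown.

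*Key words:* continuous time, integral functional, entropy, sampling scheme, minimax rate, adaptive estimation.

*MSC:* 62G07, 62G20, 62M09.

## 1 Introduction

An irregular sample path visits many places in a short time, and this helps in estimating its marginal density $f$. In applications the path is recorded at instants $i\delta_n$, $i=1,\dots,n$, during a total time $T=n\delta_n$. One then wants to know how much information the irregularity brings, and which step $\delta_n$ recovers it. We answer both questions for the nonlinear functionals
$$\theta(f)=\int w(x)\,\phi(f(x))\,dx,$$
which include local versions of $\int f^k$ and, for densities bounded from below, of the entropy.

For the value of $f$ at a point the picture is well developed. Castellana and Leadbetter (1986) found processes for which the mean-square rate is $1/T$, and Bosq (1997) showed that suitable sampling preserves this behaviour. Blanke and Bosq (2000) obtained a family of minimax rates indexed by a coefficient $\gamma_0$, which is small for irregular paths. The only critical value in this family is $\gamma_0=1$. Blanke and Pumo (2003) derived the associated sampling steps. Blanke (2006), our starting point, studied these steps together with adaptation to $\gamma_0$ and to the regularity $r_0$ of $f$. For multidimensional diffusions, see Dalalyan and Reiss (2007) and Amorino and Gloter (2021, 2022).

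For $\theta(f)$ and independent observations, the mean-square rate is $n^{-1}+n^{-8r_0/(4r_0+d)}$. It is fixed by the quadratic part of $\phi$, and higher degrees complicate the estimator without changing the rate. This theory is due to Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996), Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). For adaptation, see Mukherjee, Tchetgen Tchetgen and Robins (2015). We know of no corresponding minimax result in terms of $\gamma_0$.

We work under global versions of the conditions of Blanke (2006), with a large enough constant. Put $\kappa_0=d(1-1/\gamma_0)_+$. We prove that, for $\delta_n\le1$, the minimax mean-square error has the order
$$\frac1T+n^{-\frac{8r_0}{4r_0+d}}+\max_{k\le\deg\phi,\ k\kappa_0>d}T^{-\frac{2k^2r_0}{k(2r_0+\kappa_0)-d}},$$
where $\deg\phi=\infty$ if $\phi$ is not a polynomial, and an empty maximum is zero.

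So the single critical value $\gamma_0=1$ is replaced by the sequence $2,\frac32,\frac43,\dots$, and the quadratic part need not be the hardest one. These values have a geometric meaning: a fractional Brownian motion of index $\gamma_0/d$ in $\mathbb R^d$ has points of multiplicity $k$ exactly when $\gamma_0<k/(k-1)$ (Talagrand, 1998).

As an illustration, take the class with $d=3$ and the Brownian value $\gamma_0=3/2$. Quadratic and cubic functionals can be estimated at rate $1/T$ for every $r_0>0$. For the entropy of densities bounded from below, this rate requires $r_0\ge1/20$, to be compared with $r_0\ge3/4$ for independent data. Below $1/20$, the rate is fixed by the term of degree six.

Section 2 gives the assumptions, the estimator, the matching bounds and examples. Our estimator truncates products of multiresolution components, an idea taken from Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). The lower bounds use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Section 3 treats unknown coefficients, by combining the method of Lepskii (1990) with the median device of Nemirovski and Yudin (1983). All proofs are in Section 4.

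## 2 Minimax rates with known $(r_0,\gamma_0)$

### 2.1 Assumptions and notation

Let $\{X_t,\ t\in\mathbb R\}$ be a measurable, strictly stationary process in $\mathbb R^d$. Suppose that $X_0$ has a density $f$ and that $(X_0,X_u)$ has a density $f_{(X_0,X_u)}$ for each $u>0$. Write $g_u=f_{(X_0,X_u)}-f\otimes f$, and let $\alpha(\cdot)$ be the strong mixing coefficient.

We use the maximum norm $|\cdot|$ on $\mathbb R^d$. For $r>0$, the Hölder norm $\|g\|_r$ is the maximum of the sup norms of the derivatives of order less than $r$ and of the $(r-\lceil r\rceil+1)$-Hölder constants of those of order $\lceil r\rceil-1$.

**Assumption 2.1 (A2.1)** For positive numbers $r_0,\gamma_0,M$:

(i) $\|f\|_{r_0}\le M$;

(ii) $\alpha(u)\le Me^{-u/M}$ for $u>0$;

(iii) $\sum_{m\ge1}\sup_{m\le u<m+1}\|g_u\|_\infty\le M$;

(iv) $\|f_{(X_0,X_u)}\|_\infty\le Mu^{-\gamma_0}$ for $0<u\le1$.

We denote by $\mathcal P(r_0,\gamma_0)$ the set of such laws. Conditions (ii) and (iii) express asymptotic independence, while (iv) describes the local irregularity of the paths. No density of order higher than two is assumed to exist.

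**Assumption 2.2 (A2.2)** The weight $w\ge0$ is $C^\infty$, nonzero, and has compact support $B$. The function $\phi$ is either a polynomial of degree $D\ge2$, or a $C^\infty$ function on $\mathbb R$ which is not a polynomial on $(0,\infty)$. In the second case we put $D=\infty$.

A2.2 is in force throughout. With $\kappa_0=d(1-1/\gamma_0)_+<d$, define
$$e_k=\frac{k^2r_0}{k(2r_0+\kappa_0)-d},\qquad e_0=\min\Big(\{\tfrac12\}\cup\{e_k:\ 2\le k\le D,\ k\kappa_0>d\}\Big),$$
$$\varepsilon=\max\big(T^{-e_0},\ n^{-4r_0/(4r_0+d)}\big).\tag{2.1}$$
The minimum exists because $e_k\to\infty$. Note that $k\kappa_0>d$ means $\gamma_0>k/(k-1)$. The letters $c,C,T_0$ denote positive constants which do not depend on $n$, on $T$, on the sampling times or on the law in the class.

### 2.2 Main results

We observe $X_\delta,\dots,X_{n\delta}$, with $0<\delta\le1$ and $T=n\delta$. Set
$$Q=\min(D,\lceil2d/r_0\rceil+1),\qquad \rho=\min(r_0,1)/2,\qquad N=\lfloor n/(2Q+2)\rfloor .$$
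Cut the indices into consecutive groups of size $N$, and keep every second group to obtain $I_0,\dots,I_Q$.

Let $K$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil r_0\rceil$. Put $K_j=2^{jd}K(2^j\cdot)$, $\Delta_0=K_0$, $\Delta_j=K_j-K_{j-1}$ for $j\ge1$, and
$$\hat f^{(i)}_j(x)=\frac1N\sum_{t\in I_i}\Delta_j(x-X_{t\delta}).$$

The group $I_0$ gives a preliminary estimator. Let $\tilde f=\sum_{j\le J}\hat f_j^{(0)}$ with $J=\lfloor(\log_2T)/(4d)\rfloor$. Choose measurably, in the ball $\{\|g\|_\rho\le2dM\}$, a function $\bar f$ which minimizes the $L^{2Q+2}(B)$ distance to $\tilde f$ up to $1/T$. Define weights $W_0,\dots,W_Q$ by the identity in $y$
$$w(x)\sum_{m=0}^Q\frac{\phi^{(m)}(\bar f(x))}{m!}\,(y-\bar f(x))^m=\sum_{k=0}^QW_k(x)\,y^k .$$

For $\mathbf j\in\mathbb N^m$, write $|\mathbf j|=\sum_i j_i$ and $q(\mathbf j)=|\mathbf j|-m\min_ij_i$. Define $S$ by $2^{-r_0S}=\varepsilon$, and let $\beta=r_0/(d+2r_0)$. Let $\mathcal J_k$ be the set of $\mathbf j\in\mathbb N^k$ such that
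$$|\mathbf j_A|\le S+\beta\,q(\mathbf j_A)\quad\text{for every nonempty }A\subset\{1,\dots,k\},$$
where $\mathbf j_A=(j_i)_{i\in A}$. Our estimator is
$$\hat\theta_n=\int W_0+\sum_{k=1}^Q\ \sum_{\mathbf j\in\mathcal J_k}\int W_k\prod_{i=1}^k\hat f^{(i)}_{j_i}.\tag{2.2}$$

**Theorem 2.1** *For all $r_0,\gamma_0,M>0$, $0<\delta\le1$ and $T=n\delta\ge T_0$,*
$$\sup_{\mathcal P(r_0,\gamma_0)}E\big(\hat\theta_n-\theta(f)\big)^2\le C\varepsilon^2 .$$

The next result shows that neither another estimator nor another non-random design improves this rate.

**Theorem 2.2** *There is $M_0=M_0(d,r_0,\gamma_0,w,\phi)$ such that, for $M\ge M_0$ and $T\ge T_0$:*

*(a) every estimator based on the whole path $\{X_t,\ 0\le t\le T\}$ has maximal mean-square error at least $cT^{-2e_0}$ over $\mathcal P(r_0,\gamma_0)$;*

*(b) every estimator based on $n\ge T$ observations at non-random times in $[0,T]$ has maximal mean-square error at least $c\varepsilon^2$.*

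*If $\gamma_0\le d$, both bounds hold over the processes of the class which have continuous paths.*

Together, the two theorems give the critical regularity and the critical sampling step.

**Corollary 2.1** *Suppose that $M\ge M_0$.*

*(a) For a continuously observed path, the minimax rate is $T^{-2e_0}$. It equals $1/T$ if and only if*
$$r_0\ge r^*:=\max_{2\le k\le D}\frac{(k\kappa_0-d)_+}{2k(k-1)} .$$
*Moreover, $r^*=0$ if and only if $\gamma_0\le D/(D-1)$, this ratio being $1$ for $D=\infty$.*

*(b) Let $r_0<d/4$, $\delta_n\le1$ and $n\delta_n\to\infty$, and put*
$$\delta_n^*=n^{-1+\frac{4r_0}{(4r_0+d)e_0}} .$$
*Then $\delta_n^*\to0$. The sample has the minimax rate of $n$ independent observations if and only if $\liminf\delta_n/\delta_n^*>0$. It has the minimax rate of the whole path on $[0,n\delta_n]$ if and only if $\limsup\delta_n/\delta_n^*<\infty$.*

**Remarks**

- The quantity $r_0/e_k=(2r_0+\kappa_0)/k-d/k^2$ is a concave quadratic function of $1/k$. Hence, when $e_0<1/2$, the dominant degree is the $k\in[2,D]$ for which $1/k$ is nearest to $(2r_0+\kappa_0)/(2d)$. For $D=\infty$ every $k\ge2$ occurs: take $r_0$ small and $\kappa_0$ close to $2d/k$.
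- The entropy $\phi(y)=-y\ln y$ is covered, with $D=\infty$, if the class is restricted by $f\ge m_0>0$ on $B$. For the upper bound, modify $\phi$ below $m_0$. The lower bounds hold for small $m_0$, because the densities used in their proof are uniformly bounded from below on $B$.
- For $r_0\ge d/4$, the fixed step $\delta=1$ already gives the rate $1/T$.

### 2.3 Examples

**Example 1** The stationary Ornstein–Uhlenbeck process with $d$ independent components satisfies A2.1 with $\gamma_0=d/2$. For $0<H\le1$, the Gaussian moving averages used in Section 4.3 satisfy it with $\gamma_0=dH$. The case $H=1$ corresponds to differentiable paths.

**Example 2** Let $Z$ be one of these processes. Let $G$ be a bi-Lipschitz diffeomorphism whose first derivatives have finite norm $\|\cdot\|_{r_0}$. Then $G^{-1}(Z)$ belongs to $\mathcal P(r_0,\gamma_0)$ for some $M$, with the same $\gamma_0$. This gives densities of any prescribed regularity.

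For $D=\infty$, the critical regularity $r^*$ takes the following values.

| $d$ | 1 | 2 | 3 | 4 | 5 | $d\ge6$ |
|---|---|---|---|---|---|---|
| $\gamma_0=d/2$ | 0 | 0 | 1/20 | 1/6 | 1/3 | $(d-4)/4$ |
| $\gamma_0=d$ | 0 | 1/12 | 1/4 | 1/2 | 3/4 | $(d-2)/4$ |
| independent data | 1/4 | 1/2 | 3/4 | 1 | 5/4 | $d/4$ |

For $d=3$, $\gamma_0=3/2$ and $r_0<1/20$, one finds $e_0=e_6=12r_0/(4r_0+1)$. The lower bounds concern the class $\mathcal P(r_0,\gamma_0)$. We do not claim them for a submodel such as the diffusions.

## 3 Adaptive procedure: $r_0$ and $\gamma_0$ unknown

Suppose now that $r_0$ is only known to lie in an interval $[r_-,r_+]\subset(0,\infty)$, and that $\delta<1$. Condition A2.1(iv) is one-sided. To estimate $\gamma_0$ we add the following condition, which holds in Examples 1 and 2 for $M$ large.

**Assumption 3.1 (A3.1)** For $0<u\le1$,
$$P\big(M^{-1}u^{\gamma_0/d}\le|X_u-X_0|\le Mu^{\gamma_0/d}\big)\ge3/4 .$$

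Let $\hat m$ be the median of the numbers $|X_{(i+1)\delta}-X_{i\delta}|$, $1\le i<n$, and put $\gamma^*=\max(1,\,d\ln\hat m/\ln\delta)$.

Cut the sample into $2\lceil\ln^2T\rceil$ consecutive parts of equal size, and keep every second part. On each of them compute (2.2) with the following changes: use $r_-$ in $Q$ and $\rho$, use $r_+$ in the choice of $K$, and replace $\mathcal J_k$ by $\{|\mathbf j|\le S\}$. Do this for each integer $0\le S\le S_+=\lceil(\log_2T)/r_-\rceil$, and call $\tilde\theta_S$ the median of the results.

For $\gamma\ge1$ and real $l,S\ge0$, set
$$a_l(\gamma)=T^{-1}2^{dl}\big(2^{-dl/\gamma}+\delta\big),\qquad \sigma_S^2(\gamma)=\max_{1\le k\le Q}\ \max_{0\le l\le S/k}2^{-dl}a_l(\gamma)^k .\tag{3.1}$$
We select
$$S^*=\min\Big\{S:\ |\tilde\theta_S-\tilde\theta_{S'}|\le(\ln T)^{3Q}\sigma_{S'}(\gamma^*)\ \text{ for all } S\le S'\le S_+\Big\}.$$
The estimator $\theta_n^*$ is $\tilde\theta_{S^*}$, truncated in absolute value at $\|w\|_{L^1}\max_{[0,M]}|\phi|$.

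**Theorem 3.1** *For $T\ge T_0$, all $r_0\in[r_-,r_+]$, all $\gamma_0>0$, and every law in $\mathcal P(r_0,\gamma_0)$ satisfying A3.1,*
$$E\big(\theta_n^*-\theta(f)\big)^2\le C(\ln T)^{6Q}\varepsilon^2 .$$
*If $\gamma_0$ is known, the same bound holds without A3.1, on taking $\gamma^*=\max(\gamma_0,1)$.*

**Remarks**

- The procedure uses a single sample, recorded at a single step.
- We do not claim that the logarithmic factor is optimal. We leave open whether adaptation to both coefficients is possible without A3.1.

## 4 Proofs

We write $r,\gamma,\kappa$ for $r_0,\gamma_0,\kappa_0$, and take $T$ large. In the proofs of the upper bounds we replace $\gamma$ by $\max(\gamma,1)$. This preserves A2.1 and does not change $\kappa$.

### 4.1 Auxiliary results

Put $f_j=\Delta_j*f$ and $\zeta^{(i)}_j=\hat f^{(i)}_j-f_j$. Taylor's formula gives $f=\sum_jf_j$ and the first bound below. The second follows by interpolation with $\|f_j\|_{2\rho}\le C$:
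$$\|f_j\|_\infty\le C2^{-rj},\qquad \|f_j\|_\rho\le C2^{-rj/2}.\tag{4.1}$$

We use a classical moment inequality (Yokoyama, 1980; Rio, 2000). For a stationary, centred, bounded and geometrically strongly mixing sequence, and for even $p$, the sum of $m$ consecutive terms has $L^p$ norm at most $C\sqrt m$. The constant depends only on $p$, on the bound and on the mixing rate. Split $I_i$ into $\lceil2/\delta\rceil$ arithmetic progressions and apply Minkowski's inequality. For bounded $v$ this gives
$$\Big\|\frac1N\sum_{t\in I_i}\big(v(X_{t\delta})-Ev(X_0)\big)\Big\|_{L^p}\le C\|v\|_\infty T^{-1/2}.\tag{4.2}$$
The same argument applies to functions of two consecutive observations.

Let $\Gamma_j(y,z)=E\,\zeta_j^{(i)}(y)\zeta_j^{(i)}(z)$, which does not depend on $i$. Write $a_l=a_l(\gamma)=T^{-1}2^{\kappa l}+n^{-1}2^{dl}$. For vectors of length $m\le Q$, put
$$V(\mathbf j)=\iint_{B^2}\prod_{i=1}^m|\Gamma_{j_i}(y,z)|\,dy\,dz,\qquad U(\mathbf l)=2^{-d\max_il_i}\prod_{i=1}^ma_{l_i}.$$

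**Lemma 4.1** *We have $V(\mathbf j)\le C\sum_{\mathbf l\le\mathbf j}U(\mathbf l)$, where $\mathbf l\in\mathbb N^m$ and the order is coordinatewise. The constant does not depend on $\gamma\ge1$.*

*Proof.* Let $H_u(y,z)=E|\Delta_j(y-X_0)\Delta_j(z-X_u)|$. By A2.1(i) and (iv),
$$\iint H_u\le C,\qquad \|H_u\|_\infty\le C\min(2^{jd},u^{-\gamma})\quad(0\le u<1).$$
Expand $\Gamma_j$ as a sum of covariances. The lags $u\ge1$ contribute at most $C/T$, by A2.1(iii). So do the products of expectations at lags $u<1$. Hence
$$|\Gamma_j(y,z)|\le\frac CT+\frac Cn\sum_{0\le i\delta<1}\big(H_{i\delta}(y,z)+H_{i\delta}(z,y)\big).$$

Put $u_l=2^{-ld/\gamma}$. For $l<j$, group the lags in $[u_{l+1},u_l)$; there are at most $u_l/\delta$ of them. For $l=j$, group the lags in $[0,u_j)$; there are at most $1+u_j/\delta$. In group $l$ we have $\|H_u\|_\infty\le C2^{ld}$. Assigning the term $C/T$ to group $0$, we obtain $|\Gamma_j|\le\sum_{l\le j}G_{j,l}$ with
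$$0\le G_{j,l}\le Ca_l,\qquad \iint_{B^2}G_{j,l}\le C2^{-ld}a_l .$$
In a product $\prod_iG_{j_i,l_i}$, integrate a factor with the largest $l_i$ and bound the other factors by their suprema. ∎

The function $l\mapsto\ln a_l$ is convex. Therefore $\ln U$ is convex on the simplex
$$\Sigma=\{l_1\ge\dots\ge l_m\ge0,\ |\mathbf l|\le S\}.$$
Its vertices are $v_0=0$ and $v_k=(S/k)(1,\dots,1,0,\dots,0)$, with $k$ ones, for $1\le k\le m$. For $k\ge1$,
$$U(v_k)=a_0^{m-k}\,2^{-dS/k}a_{S/k}^k,\qquad\text{where } a_0\le2/T.\tag{4.3}$$

**Lemma 4.2** *Let $2^{-rS}=\varepsilon$. Then*
$$2^{-dS/k}a_{S/k}^k\le C\varepsilon^2\qquad(1\le k\le Q).\tag{4.4}$$
*Moreover, for $2\le m\le Q$ and $\mathbf j\in\mathbb N^m$, with $s=|\mathbf j|-S$ and $q=q(\mathbf j)$,*
$$V(\mathbf j)\le C\varepsilon^2(q+1)^m\,2^{ds_++2rs-2rq}.\tag{4.5}$$

*Proof.* The left side of (4.4) is at most
$$2^k\big(T^{-k}2^{(\kappa-d/k)S}+n^{-k}2^{(d-d/k)S}\big).$$
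If $k\kappa\le d$, the first term in the bracket is at most $1/T\le\varepsilon^2$. If $k\kappa>d$, it is at most $\varepsilon^2$ because $\varepsilon\ge T^{-e_k}$.

For $k=1$, the second term is $1/n\le\varepsilon^2$. For $k\ge2$, use $2^{dS}\le n^4\varepsilon^4$, which follows from (2.1). The second term is then at most $n^{-(k-2)^2/k}\varepsilon^{4-4/k}\le\varepsilon^2$. This proves (4.4).

Now let $m\ge2$. By (4.3) and (4.4), $U(v_m)\le C\varepsilon^2$. For $0\le k<m$,
$$U(v_k)\le C\varepsilon^2/T\le C\varepsilon^22^{-2rS}.$$
The barycentric coordinate of $\mathbf l\in\Sigma$ on $v_m$ is $ml_m/S$. Convexity and symmetry give
$$U(\mathbf l)\le C\varepsilon^22^{-2r(S-m\min\mathbf l)}\qquad(|\mathbf l|\le S).$$
If $|\mathbf l|>S$, compare $\mathbf l$ with $S\mathbf l/|\mathbf l|$, using $a_l\le2^{d(l-l')}a_{l'}$ for $l'\le l$. This gives the same bound multiplied by $2^{d(|\mathbf l|-S)}$.

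For $i\ge0$, at most $(q+i+1)^m$ vectors $\mathbf l\le\mathbf j$ satisfy $\min\mathbf l=\min\mathbf j-i$. Summing over $i$ in Lemma 4.1, we get
$$V(\mathbf j)\le C\varepsilon^2(q+1)^m2^{ds_+}2^{-2r(S-m\min\mathbf j)}.$$
Since $S-m\min\mathbf j=q-s$, this is (4.5). ∎

### 4.2 Proof of Theorem 2.1

• **Reduction to independent groups.** The weights $W_k$ vanish outside $B$ and satisfy $\|W_k\|_\rho\le C$. Every coordinate of a vector of $\mathcal J_k$ is at most $S\le C\ln T$. Hence $E\hat\theta_n$ and $E\hat\theta_n^2$ are sums of at most $T^C$ integrals, over $B$ or $B^2$, of terms $E\prod_{i=0}^QF_i$. Here $F_i$ depends only on the group $I_i$, and $|F_i|\le T^C$.

The covariance inequality for bounded variables, applied $Q$ times, gives
$$\Big|E\prod_iF_i-\prod_iEF_i\Big|\le4Q\,\alpha(N\delta)\prod_i\|F_i\|_\infty .$$
Replacing the groups by independent copies thus changes the risk by at most $T^Ce^{-cT}$. We assume from now on that they are independent.

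• **Study of the remainder.** Let $R=\theta(f)-\sum_{k=0}^Q\int W_kf^k$. If $Q=D$, then $R=0$. Otherwise $p=2Q+2\ge\max(4,4d/r)$, and (4.1) and (4.2) yield
$$E\int_B|\tilde f-f|^p\le C\big(2^{Jd}T^{-1/2}+2^{-Jr}\big)^p\le C/T .$$
Since $f$ lies in the ball in which $\bar f$ is chosen, the same bound holds for $\bar f$. Taylor's formula gives $|R|\le C\int_B|f-\bar f|^{Q+1}$, so that $ER^2\le C/T$.

We now condition on the group $I_0$, fix $1\le k\le Q$, and expand
$$\int W_k\prod_{i=1}^k\hat f^{(i)}_{j_i}=\sum_{A\subset\{1,\dots,k\}}Z_{A,\mathbf j},\qquad Z_{A,\mathbf j}=\int W_k\prod_{i\notin A}f_{j_i}\prod_{i\in A}\zeta^{(i)}_{j_i}.$$
We shall use twice that at most $(q+1)^m$ vectors of $\mathbb N^m$ have given values of $|\mathbf j|$ and $q(\mathbf j)=q$.

• **Study of $A=\emptyset$.** We have $\int W_kf^k=\sum_{\mathbf j\in\mathbb N^k}Z_{\emptyset,\mathbf j}$. Each $\mathbf j\notin\mathcal J_k$ has a subvector for which $s>\beta q$. Summing first over the other coordinates, we obtain from (4.1)
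$$\sum_{\mathbf j\notin\mathcal J_k}|Z_{\emptyset,\mathbf j}|\le C\sum_{q\ge0}(q+1)^k2^{-r(S+\beta q)}\le C\varepsilon .$$

• **Study of $A=\{i\}$.** Put $v=W_k\prod_{i'\ne i}f_{j_{i'}}$. Then $Z_{A,\mathbf j}$ is the centred average over $I_i$ of the function $x\mapsto\int v(y)\Delta_{j_i}(y-x)\,dy$. Since $\int\Delta_j=0$ for $j\ge1$, this function is bounded by
$$C2^{-\rho j_i}\|v\|_\rho\le C2^{-\rho j_i}2^{-r|\mathbf j_{A^c}|/2}.$$
By (4.2), $\sum_{\mathbf j}\|Z_{A,\mathbf j}\|_{L^2}\le CT^{-1/2}$.

• **Study of $|A|\ge2$.** Independence gives $EZ_{A,\mathbf j}^2\le C2^{-2r|\mathbf j_{A^c}|}V(\mathbf j_A)$. For $\mathbf j\in\mathcal J_k$, the subvector $\mathbf j_A$ satisfies $s\le\beta q$. Since $\beta(d/2+r)=r/2$, (4.5) implies
$$\sum_{\mathbf j\in\mathcal J_k}\|Z_{A,\mathbf j}\|_{L^2}\le C\varepsilon\sum_{q\ge0}(q+1)^{2k}2^{-rq}\sum_{\substack{s\in\mathbb Z-S\\ s\le\beta q}}2^{ds_+/2+rs}\le C\varepsilon\sum_{q\ge0}(q+1)^{2k}2^{-rq/2}\le C\varepsilon .$$

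Minkowski's inequality completes the proof. ∎

### 4.3 Proof of Theorem 2.2

Put $H=\gamma/d$, and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the distance induced by $|\cdot|$. We construct processes on $\mathbb T^d$ and then map them to $\mathbb R^d$.

**Lemma 4.3** *There is a stationary process $Z$ on $\mathbb T^d$, with continuous paths if $H\le1$, such that:*

*(Z1) $Z$ is 1-dependent, and $Z+z$ has the same law as $Z$ for every $z\in\mathbb T^d$;*

*(Z2) $(Z_0,Z_u)$ has a density bounded by $C\max(1,u^{-\gamma})$;*

*(Z3) $P(\sup_{0\le v\le\ell}|Z_v-Z_0|\le C_0\ell^H)\ge3/4$ for a constant $C_0$ and all small $\ell$.*

*Proof.* We take $Z=Z'+Z''$ modulo $\mathbb Z^d$, where $Z'$ and $Z''$ are independent and each has independent coordinates.

Suppose that $H\le1$. Each coordinate of $Z'$ is a moving average of Gaussian white noise, with a kernel supported by $[0,1]$. For $H<1$, the kernel is smooth on $(0,\infty)$ and equals $s^{H-1/2}$ near $0$. For $H=1$, it is smooth on $\mathbb R$ and nonzero. The increments have variance of order $\min(u,1)^{2H}$, so Dudley's bound gives $E\sup_{v\le\ell}|Z'_v-Z'_0|\le C\ell^H$.

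Each coordinate of $Z''$ is $(2\pi)^{-1}\arg(\xi_t+i\xi'_t)$, where $\xi,\xi'$ are independent copies of the smooth moving average. By Bulinskaya's lemma, $\xi+i\xi'$ almost surely never vanishes. Thus $Z''$ has $C^1$ paths. Its law is translation invariant, because that of $\xi+i\xi'$ is rotation invariant.

Suppose that $H>1$. Each coordinate of $Z'$ is $\mathcal L_t-\mathcal L_{t-1}$, where $\mathcal L$ is a symmetric stable Lévy process of index $1/H$. For each coordinate of $Z''$, take a unit Poisson process on $\mathbb R\times(0,\infty)$, with independent uniform labels in $\mathbb T$. Use at time $t$ the label of the lowest point in $(t-1,t]\times(0,\infty)$. Then $Z''$ is constant on $[0,\ell]$ with probability tending to one, and self-similarity controls the oscillation of $Z'$.

In both cases (Z1) and (Z3) follow. By (Z1), $Z_0$ is uniform and independent of the increments of $Z$. Each coordinate of $Z'_u-Z'_0$ has a unimodal density bounded by $C\max(1,u^{-H})$. This bound survives reduction modulo one and addition of an independent variable, which gives (Z2). ∎

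• **The map to $\mathbb R^d$.** Fix an integer $2\le k\le D$, and $y_0>0$ with $\phi^{(k)}(y_0)\ne0$. Choose a smooth product density $f_0$, each factor being positive exactly on a bounded open interval. We require that $f_0>0$ on $B$, and that each factor equal $y_0^{1/d}$ on the corresponding side of a small closed cube $\mathcal C$ on which $w>0$.

Let $b(v)=(1-|2v-1|)_+$ be the tent function, and let $F_i$ be the marginal distribution functions of $f_0$. Put $\chi(z)=(F_i^{-1}(b(z_i)))_{i\le d}$ for $z\in[0,1)^d$. This map is continuous on $\mathbb T^d$ and sends the uniform law to $f_0$. The preimage of $\mathcal C$ consists of $2^d$ cubes, on each of which $\chi$ is affine. Call one of them $\mathcal C'$.

• **The perturbed processes.** Let $h$ be small and $\ell=(Ah)^{1/H}$, where $A\ge1$ is fixed below. Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $1/\ell$, independent of $Z$. A point $s\in\Pi$ is called *active* if:

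1. $\Pi$ has no other point in $[s-\ell,s+\ell]$;
2. $|Z_{s+v}-Z_s|\le C_0Ah$ for $0\le v\le\ell$;
3. $|Z_s-Z_{s'}|>h$ for all $s'\in\Pi\cap[s-1,s-\ell)$.

Condition 3 is imposed only when $\gamma>1$. Let $\mathcal E$ be the event that a point added at time $0$ is active. By (Z2), condition 3 fails with probability at most
$$C\ell^{-1}h^d\int_\ell^1u^{-\gamma}du\le Ch^d\ell^{-\gamma}=CA^{-d}.$$
Fix $A$ so that this is at most $1/4$. Condition 1 is independent of the other two, so $P(\mathcal E)\ge e^{-2}/2$.

Let $\psi$ be smooth, nonzero and supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le1$. Let $L$ be a large constant. Choose a set $\Omega$ of points, with $|\Omega|\asymp h^{-d}$, such that the cubes of radius $(C_0A+L+1)h$ around them are disjoint and contained in $\mathcal C'$. For $\vartheta\in[-1,1]^\Omega$ and a small constant $c_*$, put
$$\lambda=c_*h^r,\qquad\Psi(z)=\lambda\sum_{\omega\in\Omega}\vartheta_\omega\,\psi\big((z-\omega)/h\big).$$
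Given $(Z,\Pi)$, attach independent signs $\sigma_s$ to the active points, with $P(\sigma_s=1)=(1+\Psi(Z_s))/2$. With $\mathbf e$ the first unit vector, define
$$Y_t=Z_t+Lh\,\mathbf e\sum_{s\text{ active},\ \sigma_s=-1}b\big((t-s)/\ell\big),\qquad X_t=\chi(Y_t).$$

• **The marginal density.** Let $v$ be uniform on $[0,1]$ and independent of everything else, and put $\zeta=(Z_{v\ell}-Z_0)/h$. Define $\eta=\eta_0-\eta_1$ on $\mathbb R^d$ by
$$\eta_0(z)=E\,\mathbf 1_{\mathcal E}\,\psi(z-\zeta),\qquad\eta_1(z)=E\,\mathbf 1_{\mathcal E}\,\psi(z-\zeta-Lb(v)\mathbf e).$$
The variable $Z_0$ is uniform and independent of $(\mathcal E,v,\zeta)$. Mecke's formula and stationarity therefore give, for bounded $\varphi$,
$$E\varphi(Y_0)=\int\varphi+\int\frac{1-\Psi(z)}2\,E\,\mathbf 1_{\mathcal E}\big\{\varphi(z+h\zeta+Lhb(v)\mathbf e)-\varphi(z+h\zeta)\big\}\,dz .$$
The part which does not involve $\Psi$ integrates to zero. So $Y_0$ has density $1+\frac\lambda2\sum_\omega\vartheta_\omega\eta((z-\omega)/h)$. The density $f_\vartheta$ of $X_0$ equals $f_0$ outside $\mathcal C$, and
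$$f_\vartheta(\chi(z))=y_0\Big\{1+2^{-d-1}\lambda\sum_\omega\vartheta_\omega\,\eta\big((z-\omega)/h\big)\Big\},\qquad z\in\mathcal C'.\tag{4.6}$$
The summands have disjoint supports, and each derivative of $\eta$ is bounded uniformly in $h$.

We need a lower bound for $\int\eta^k$. We have $0\le\eta_0\le1$ and $c\le\int\eta_0=\int\eta_1\le1$. Since $\eta_0$ vanishes outside the cube of radius $C_0A+1$, Hölder's inequality gives $\int\eta_0^k\ge c_1$, with $c_1>0$ independent of $L$ and $h$.

Since $b(v)$ is uniform on $[0,1]$ and $|\zeta|\le C_0A$ on $\mathcal E$, we also have $\eta_1\le(2C_0A+1)/L$. Hence
$$|\eta^k-\eta_0^k|\le C(\eta_0^{k-1}\eta_1+\eta_1^k)\le C(\eta_0+\eta_1)/L .$$
We fix $L$ so large that
$$\int\eta^k\ge c_1/2.\tag{4.7}$$

• **Membership of the class.** By (4.6), $\|f_\vartheta\|_r\le C$. Generate the signs from independent uniform labels attached to $\Pi$. Then $X_t$ depends only on $Z$ and the labelled $\Pi$ on $[t-2,t+1]$. So $X$ is stationary and 4-dependent.

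Given $\Pi$, the difference $Y_t-Z_t$ takes one of at most two values determined by $\Pi$. Summing over the four possibilities at times $0$ and $u$, we see that the density of $(Y_0,Y_u)$ is at most four times the bound in (Z2). Consequently,
$$f_{(X_0,X_u)}\le C\max(1,u^{-\gamma})\,f_0\otimes f_0 .$$
Thus A2.1 holds for $M\ge M_0$, uniformly in $h$ and $\vartheta$. For $0<\tau\le1$, it also holds for the accelerated process $(X_{t/\tau})$, with the same $M_0$. If $H\le1$, the paths are continuous.

• **Separation of the functionals.** Let $\nu_0$ put mass $2^{-k}\binom kj$ at $j/k$ for each even $j\in\{0,\dots,k\}$, and an additional mass $1/2$ at $0$. Define $\nu_1$ in the same way with odd $j$. These probability measures have the same moments up to order $k-1$, and different moments of order $k$. We use the priors $\nu_0^{\otimes\Omega}$ and $\nu_1^{\otimes\Omega}$ on $\vartheta$.

Expand $\phi$ at $y_0$ up to order $k$ in (4.6). The terms of order less than $k$ have the same mean under both priors, and the remainder is $O(\lambda^{k+1})$. The weight $w$ is bounded from below on $\mathcal C$ and varies by $O(h)$ on each cell. By (4.7), the two prior means of $\theta(f_\vartheta)$ differ by at least $c\lambda^k$ for small $h$.

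Under each prior, $\theta(f_\vartheta)-\theta(f_0)$ is a sum of $|\Omega|$ independent terms of size $O(\lambda h^d)$. Its variance is therefore at most $C\lambda^2h^d$. This is $o(\lambda^{2k})$ as $h\to0$, provided that
$$2r(k-1)<d.\tag{4.8}$$

• **Study of the information.** Let $\mathcal T$ be the set of observation times, and let $\mathcal S=\Pi\cap\bigcup_{t\in\mathcal T}[t-\ell,t]$. The observations are functions of $Z$, $\Pi$ and the signs of the active points of $\mathcal S$. We reveal all of these. The law of $(Z,\Pi)$ does not depend on $\vartheta$.

Let $N_\omega$ count the active points $s\in\mathcal S$ for which $Z_s$ lies in the cube of side $h$ centred at $\omega$. Given $(Z,\Pi)$, the signs in different cubes are independent under both priors, and the remaining signs are fair. With respect to fair signs, those of the cube $\omega$ have likelihood
$$p_i=\int\prod_s(1+\lambda t\psi_s\sigma_s)\,\nu_i(dt)\ge\frac12,\qquad\psi_s=\psi\big((Z_s-\omega)/h\big).$$

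As $p_0+p_1\ge1$, their squared Hellinger distance $\mathsf H_\omega^2$ is at most the mean of $(p_0-p_1)^2$ under fair signs. The products of signs are orthonormal, and the moments of order less than $k$ agree. Hence
$$\mathsf H_\omega^2\le\sum_{m\ge k}\binom{N_\omega}m\lambda^{2m}\le\binom{N_\omega}k\lambda^{2k}(1+\lambda^2)^{N_\omega}.$$
This vanishes if $N_\omega<k$. If $N_\omega\ge k$ and $N_\omega\lambda^2>1$, we use instead $\mathsf H_\omega^2\le2$ and $\binom{N_\omega}k\ge(N_\omega/k)^k$. In every case,
$$\mathsf H_\omega^2\le C\binom{N_\omega}k\lambda^{2k}.$$

Consider the following property:

(∗) *Two points counted by the same $N_\omega$ are more than one time unit apart.*

For $\gamma>1$, it follows from conditions 1 and 3. Under (∗), the sum $\sum_\omega\binom{N_\omega}k$ counts only $k$-tuples of $\mathcal S$ whose gaps all exceed one. Given $\Pi$, the values of $Z$ along such a tuple are independent and uniform, by (Z1). Also, $|\mathcal S|$ is a Poisson variable, so its $k$th factorial moment is $(E|\mathcal S|)^k$. The squared Hellinger distance between the two mixtures thus satisfies
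$$\mathsf H^2\le C\lambda^{2k}h^{d(k-1)}(E|\mathcal S|)^k.\tag{4.9}$$

Suppose that $\mathsf H\le1/4$ and that (4.8) holds. The two errors of any test between the mixtures then sum to at least $3/4$. Apply this to the test which selects the prior mean nearest to a given estimator. By Chebyshev's inequality under the priors, that estimator has maximal mean-square error at least $c\lambda^{2k}$ for small $h$.

• **The term $T^{-2e_k}$.** Suppose that $e_0=e_k<1/2$. Then $\gamma>1$ and $2rk(k-1)<k\kappa-d$, so (4.8) holds. For $\mathcal T=[0,T]$, we have $E|\mathcal S|\le CTh^{-d/\gamma}$, and (4.9) becomes
$$\mathsf H^2\le Cc_*^{2k}\,T^kh^{k(2r+\kappa)-d}.$$
Take $h=T^{-k/(k(2r+\kappa)-d)}$ and $c_*$ small. The resulting lower bound is $c\lambda^{2k}\asymp T^{-2e_k}$.

• **The term $1/T$.** Take $k=2$, fix $h$ small, and give all the $\vartheta_\omega$ the same value $t$. By (4.6) and (4.7), $t\mapsto\theta(f_\vartheta)$ has a nonzero second derivative at $0$. So its first derivative is nonzero at some $t_0\in(-1,1)$.

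Compare $t_0$ with $t_0+c'T^{-1/2}$. There are $O(T)$ relevant signs in expectation, and their probabilities lie in $[1/4,3/4]$. The squared Hellinger distance is therefore at most $Cc'^2$, while the functionals differ by at least $cc'T^{-1/2}$. For small $c'$, the two-point bound gives a risk of at least $c/T$. This completes (a).

• **The term $n^{-8r/(4r+d)}$.** If $r\ge d/4$, part (b) follows from (a), since $n\ge T$. Let $r<d/4$ and $k=2$, so that (4.8) holds. With $n$ observation times, $E|\mathcal S|\le n$.

If $\gamma\le1$, use the process $(X_{t/\tau})$, with $\tau$ so small that the rescaled observation times are more than two units apart. By condition 1, each observation time accounts for at most one active point. So (∗) holds in this case too.

Now (4.9) gives $\mathsf H^2\le Cc_*^4n^2h^{4r+d}$. The choice $h=n^{-2/(4r+d)}$ yields the lower bound $c\lambda^4\asymp n^{-8r/(4r+d)}$. With (a), this proves (b). At most two values of $k$ have been used, so one $M_0$ suffices. ∎

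### 4.4 Proof of Corollary 2.1

A continuous record can be sampled as finely as we wish, so the two theorems give the rate in (a). For $k\kappa>d$, the inequality $e_k\ge1/2$ is equivalent to $2rk(k-1)\ge k\kappa-d$. This gives $r^*$.

For (b), the inequality $\kappa<d$ implies
$$k^2(4r+d)-4\{k(2r+\kappa)-d\}>4rk(k-2)+d(k-2)^2\ge0 .$$
Hence $e_0>4r/(4r+d)$ when $r<d/4$, and $\delta_n^*\to0$. The ratio of the two terms in (2.1) is $(\delta_n/\delta_n^*)^{-e_0}$, which gives both equivalences. ∎

### 4.5 Proof of Theorem 3.1

• **Study of $\gamma^*$.** Recall that $\gamma$ stands for $\max(\gamma_0,1)$. By A3.1, the argument for (4.2) and Chebyshev's inequality, outside an event of probability $C/T$ we have
$$M^{-1}\le\hat m\,\delta^{-\gamma_0/d}\le M .$$
Then $|\gamma^*-\gamma|\le C/\ln(1/\delta)$.

If $u=2^{-dl/\gamma}\ge\delta$, then $2^{-dl/\gamma^*}\ge u\,\delta^{|\gamma^*-\gamma|}\ge cu$. If $u<\delta$, then $u+\delta\le2\delta$. In both cases $a_l(\gamma)\le Ca_l(\gamma^*)$, and the converse follows by symmetry. Writing $\sigma_S=\sigma_S(\gamma)$ and $\sigma_S^*=\sigma_S(\gamma^*)$, we obtain $\sigma_S^*\asymp\sigma_S$ uniformly in $S$. If $\gamma_0$ is known, this step is not needed.

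• **Study of $\tilde\theta_S$.** Consider one part of the sample. Its duration is of order $T/\ln^2T$, so each $a_l$ is multiplied by at most $C\ln^2T$. The reduction to independent groups and the study of the remainder in Section 4.2 apply with this duration. The omitted terms sum to at most $C(\ln T)^Q2^{-rS}$.

By convexity on $\Sigma$, (4.3) and (3.1), we have $U(\mathbf l)\le\sigma_S^2$ whenever $|\mathbf l|\le S$. Lemma 4.1 then bounds each $EZ_{A,\mathbf j}^2$, with $A\ne\emptyset$, by $C(\ln T)^{3Q}\sigma_S^2$. There are at most $C(\ln T)^Q$ such terms. The root-mean-square error on one part is therefore at most
$$b_S=C(\ln T)^{5Q/2}\big(2^{-rS}+\sigma_S\big),$$
uniformly in $r\in[r_-,r_+]$ and in $\gamma$.

Let $m=\lceil\ln^2T\rceil$. If $|\tilde\theta_S-\theta(f)|>4b_S$, at least $m/2$ parts have an error larger than $4b_S$. Each part does so with probability at most $1/16$. A union bound over sets of parts, together with A2.1(ii), bounds the probability of this event by
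$$2^m\big(4^{-m}+m\,\alpha(cT/m)\big)\le T^{-2}.$$
Thus, outside an event of probability $C/T$, for all $S\le S_+$,
$$|\tilde\theta_S-\theta(f)|\le\tfrac14(\ln T)^{3Q}\big(2^{-rS}+\sigma_S^*\big).\tag{4.10}$$

• **Study of $S^*$.** Let $S_0$ be the least integer $S\ge0$ with $2^{-rS}\le\sigma_S^*$. Since $\sigma_S^*\ge T^{-1/2}$, we have $S_0\le S_+$. As $\sigma_S^*$ is nondecreasing, (4.10) implies $S^*\le S_0$. Hence
$$|\tilde\theta_{S^*}-\theta(f)|\le\tfrac32(\ln T)^{3Q}\sigma_{S_0}^* .$$

Define $S_1$ by $2^{-rS_1}=\varepsilon$. By (4.4) and the convexity of $\ln a_l$, we have $\sigma_{S_1}\le C\varepsilon$. Also, $\sigma^*_{S+1}\le C\sigma^*_S$. If $S_0\le S_1+1$, it follows that $\sigma_{S_0}^*\le C\varepsilon$. Otherwise, the minimality of $S_0$ gives
$$\sigma_{S_0}^*\le C\sigma^*_{S_0-1}\le C2^{-r(S_0-1)}\le C\varepsilon .$$
Truncation does not increase the error, and it limits the contribution of the exceptional event to $C/T\le C\varepsilon^2$. ∎
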